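# A Square-Root Horizon Law for Value Estimation and Control in Heterogeneous Finite MDPs, with Polynomial Dependence on Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a population in which each customer follows a separate finite Markov decision process. States are observed, and each customer's time-invariant parameters are drawn from an unknown, unrestricted distribution. The data are $n$ histories of $T$ periods, generated by a known policy that takes every action with probability at least $\beta$. Let $H$ be the effective horizon and $d$ the number of combinations of state, action, reward, and next state. We show that $T\ge L$ and $n\ge\beta^{-L}$, with $L=(d\log(H/\varepsilon))^{O(1)}\sqrt H$, suffice to estimate the normalized values of all history-dependent policies to within $\varepsilon$, and hence to select a nearly optimal one. Conversely, with $m\ge8$ states, constant accuracy requires in the worst case that both $T$ and $\log n$ be at least of order $\sqrt{H\min(m,H)}$. For fixed action and reward sets, the two requirements are therefore $H^{1/2+o(1)}$ exactly when $m=H^{o(1)}$. The results are statistical: the exponent of $d$ is large, and we do not claim computational efficiency.

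*Key words:* value function; bias; unobserved heterogeneity; off-policy evaluation; polynomial approximation

## 1. Introduction

A value function estimate is a forecast that may reach well beyond the records used to compute it. Mannor, Simester, Sun, and Tsitsiklis (2007) quantified the bias and variance of this forecast when all records come from one finite Markov decision process (MDP). Their data describe 1.72 million customers over 133 mailing dates, and their effective horizons run up to 250 periods. They end by warning that the analysis depends on the Markov assumption, which they enforced by sampling single transitions instead of complete customer histories.

Pooled transitions need not be Markovian when customers differ in persistent, unrecorded ways. In this paper, each customer has a separate MDP, and nothing is assumed about how these MDPs vary. We ask how long, and how many, the histories must be to evaluate and optimize policies over an effective horizon $H$.

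Importance sampling needs histories of length about $H$ and a number of customers exponential in $H$. We show that $H$ can be replaced by $\sqrt H$ in both requirements, up to a factor polynomial in the model size and in $\log(H/\varepsilon)$. This holds for finite models with observed states and a known, fully randomized historical policy. It covers all policies at once, including those that learn about a customer while serving that customer.

### 1.1. Sources of Error

Mannor et al. separate internal variance, caused by random transitions, from parametric variance, caused by estimation. For a fixed policy in a common model, they show that bias is of smaller order than the parametric standard deviation.

Heterogeneity reverses this ordering. If we estimate each customer's value from that customer's history and average the results, both kinds of variance vanish as the population grows, but the bias remains. The central task is thus to construct a statistic of one short history that is nearly unbiased for every MDP. Its variance then determines how many customers are needed.

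### 1.2. Literature

In off-policy evaluation, importance sampling (Precup et al. 2000) tolerates arbitrary heterogeneity at a cost exponential in the horizon. A common Markov model removes this cost under coverage conditions (Kallus and Uehara 2022). Latent MDPs lie between these cases (Kwon et al. 2021). Kwon et al. (2024) learn them online with polynomial sample complexity when the number of types is constant, but the exponent grows with that number. We allow a continuum of types and use only logged data.

Econometricians have studied identification of mixtures of Markov processes (Kasahara and Shimotsu 2009, Browning and Carro 2014) and high-order bias correction in panels (Dhaene and Weidner 2023). For independent observations, polynomial approximation permits extrapolation and the recovery of heterogeneous parameters (Orlitsky et al. 2016, Tian et al. 2017). For reversible chains, Chebyshev polynomials replace $t$ steps by about $\sqrt t$ steps (Sachdeva and Vishnoi 2014, Apers and Sarlette 2019). We know of no published bound of this order, with polynomial dependence on model size, for mixtures of general controlled chains.

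Our proofs borrow four ideas:

- Lemma A.1 is a polynomial version of staged amplitude amplification (Aaronson and Ambainis 2005, Ambainis 2012).
- The averaging that selects our elimination order is related to randomized Gaussian elimination (Kyng and Sachdeva 2016).
- Appendix B follows the standard $\bar\partial$ approach to Bernstein–Walsh approximation theorems.
- The lower bound uses a product construction of Sherstov (2012).

### 1.3. Overview

We state the model in §2 and discuss a two-state example in §3. In §4, we approximate the likelihood of a long history by likelihoods of short ones, and apply the result to evaluation and control. Lower bounds follow in §5 and open questions in §6. The longer proofs are in the appendices, each of which has its own local notation.

## 2. A Formal Description of the Problem

There are $m$ states, a finite action set $A$ with $|A|\ge2$, and a finite reward set $\mathcal R\subset[0,1]$. A *transition* $e=(i,a,r,j)$ consists of a state, an action, a reward, and a next state. There are $d=m^2|A||\mathcal R|$ transitions.

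A customer's *type* is an initial state $i_0$ together with a vector $p=(p_e)$. Here $p_{(i,a,r,j)}$ is the probability of $(r,j)$ given $(i,a)$. Types are unobserved, constant over time, and drawn independently from an arbitrary distribution $G$, which we call the *population*.

A *path* $\gamma$ of length $t\ge0$ is an initial state followed by $t$ consecutive transitions. Write $p^\gamma$ for the product of $p_e$ along $\gamma$, and set

$$
\Phi(\gamma)=\mathbb E_G\big[\mathbf 1\{\gamma\text{ starts at }i_0\}\,p^\gamma\big],
\qquad
\ell(\gamma)=\max_p p^\gamma .
$$

A *policy* $\pi$ may be randomized and may depend on the customer's entire past. Let $\pi(\gamma)$ be the product of its action probabilities along $\gamma$, so that $\gamma$ has probability $\pi(\gamma)\Phi(\gamma)$. For a discount factor $\alpha\in(0,1)$, define

$$
H=\frac1{1-\alpha},
\qquad
Y^\pi=(1-\alpha)\,\mathbb E^\pi\sum_{s\ge0}\alpha^sr_s\in[0,1].
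$$

The expectation includes the draw of the type.

We observe $n$ independent paths of length $T$, called *histories*, under a known historical policy $\pi_0$. We assume that $\pi_0$ always gives each action probability at least $\beta\in(0,1/|A|]$. The letter $C$ denotes absolute positive constants, which may differ between occurrences.

## 3. An Illustration

Suppose a customer is either active or lost. Mailing to an active customer earns one unit and retains the customer with a personal probability $x$. Not mailing earns nothing and loses the customer. The value of always mailing is the population mean of $(1-\alpha)/(1-\alpha x)$. Let $\alpha=0.996$, and let the historical policy mail with probability $1/2$.

If half the customers have $x=0$ and half have $x=1$, the value is about $0.50$. With many long histories, the pooled retention estimate approaches $2/3$, which gives a value near $0.012$. More data only tighten the confidence interval around this wrong answer.

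A better method estimates the first $l$ moments of $x$ and approximates the value by a polynomial of degree $l$. By a formula of Chebyshev (Achieser 1956), the best uniform error is

$$
\frac{\alpha}{2}\left(\frac{1-H^{-1/2}}{1+H^{-1/2}}\right)^l .
$$

By duality, there are two populations with equal first $l$ moments whose values differ by twice this amount. For $l=22$, the difference is about $0.06$. Only a customer mailed 23 times in a row helps to distinguish these populations. Among 1.72 million customers, the chance of finding one is at most $0.21$.

The example suggests the scale $\sqrt H$, but there are two obstacles to generalizing it. First, transition matrices can have nonreal eigenvalues, at which Chebyshev polynomials grow rapidly. Second, many polynomials in $p$ cannot be estimated from one history. If a state can be visited only once, for instance, we cannot observe two different exits from it. The approximation must use only monomials that correspond to paths.

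## 4. Analysis

We first construct nearly unbiased estimates of the probabilities of long paths, and then turn to optimization.

### 4.1. Approximations for the Probabilities of Long Paths

Consider a directed graph, with loops and parallel edges allowed. Let $K$ be the set of nonnegative edge weights $q$ whose sum out of each vertex is at most one. We use three definitions.

- A *circulation* is a vector of nonnegative integer edge counts with equal inflow and outflow at every vertex.
- A real polynomial in $q$ is *cyclic* if the exponent of each of its monomials is a circulation.
- A polynomial *peaks at* $q^\circ$ if it is cyclic, takes values in $[0,1]$ on $K$, and equals one at $q^\circ$.

Cyclic polynomials form a ring. They are useful because a circulation can be inserted into any path that visits all the vertices, and the result is again a path.

With one edge for each ordered pair of vertices, $K$ is the set of substochastic matrices $P$. The principal minors of $I-P$ are cyclic. The first proposition is the source of the polynomial dependence on the number of states.

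**Proposition 4.1.** *Let $\tau\ge1$, and let $P^\circ$ be a nonnegative $m\times m$ matrix with row sums at most $1-1/\tau$. There is a cyclic polynomial $M$ of degree at most $(2m)^C\sqrt\tau$ such that $M(P)\det(I-P)$ peaks at $P^\circ$.*

The proof, in Appendix A, eliminates states one at a time and compresses the repeated returns to each. Compression loses a constant factor, and nested losses could be exponential in $m$. We choose the order so that each state depends little on those eliminated before it.

The polynomial in Proposition 4.1 depends on a point that the analyst does not know. The next proposition, proved in Appendix B, combines exponentially many such local constructions at polynomial cost.

**Proposition 4.2.** *Let the graph have at most $d$ edges, let $k\ge1$ be an integer, and let $\emptyset\ne W\subset U\subset K$. Suppose that, for each point of $W$, some polynomial of degree at most $k$ peaks there and is at most $1/4$ on $K\setminus U$. Then, for every $\xi\ge10d\log(2dk)$, there is a cyclic polynomial $\chi$ of degree at most $Ck\xi^2$ such that*

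$$
-e^{-\xi}\le\chi\le1+e^{-\xi}\ \text{ on }K,\qquad
\chi\ge1-e^{-\xi}\ \text{ on }W,\qquad
\chi\le e^{-\xi}\ \text{ on }K\setminus U.
$$

Together, these results let us isolate the region where a given path is plausible. Within that region, a short Taylor expansion approximates its likelihood. Appendix C gives the details.

**Proposition 4.3.** *Let $\gamma$ be a path of length $t\ge1$, let $\lambda\ge2+\log t$, and let $L_0=(d\lambda)^C\sqrt t$. There are real coefficients $c_{\gamma\gamma'}$, indexed by paths $\gamma'$ of length at most $L_0$ with the same initial state as $\gamma$, such that*

$$
\sup_p\Big|\frac{p^\gamma}{\ell(\gamma)}-\sum_{\gamma'}c_{\gamma\gamma'}p^{\gamma'}\Big|\le e^{-\lambda},
\qquad
\sum_{\gamma'}|c_{\gamma\gamma'}|\le e^{L_0}.
$$

We can now state the main result. Sums over $\gamma$ range over all paths of length $t$.

**Theorem 4.1.** *Consider the model of §2. Let $t\ge1$, $\varepsilon\in(0,1/2)$, and $L=(d\log(4t/\varepsilon))^C\sqrt t$. If $T\ge L$, there are statistics $Z_\gamma$ of a single history with the following properties for every population.*

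(a) *The bias satisfies*

$$
\sup_\pi\sum_\gamma\pi(\gamma)\,|\mathbb EZ_\gamma-\Phi(\gamma)|\le\varepsilon/2.
$$

(b) *If $n\ge\beta^{-L}$, the averages $\widehat\Phi(\gamma)$ of $Z_\gamma$ over the $n$ histories satisfy*

$$
\mathbb E\sup_\pi\sum_\gamma\pi(\gamma)\,|\widehat\Phi(\gamma)-\Phi(\gamma)|\le\varepsilon .
$$

**Proof.** Group the paths by initial state and transition counts. The paths in a group share a maximizer of $p^\gamma$, so the sum of $\pi(\gamma)\ell(\gamma)$ over the group is a probability under one type. Hence, for every policy,

$$
\sum_\gamma\pi(\gamma)\ell(\gamma)\le\Sigma:=m(t+1)^d. \tag{1}
$$

Apply Proposition 4.3 with $\lambda=2+\log(2\Sigma/\varepsilon)$, and define

$$
I_{\gamma'}=\frac{\mathbf 1\{\text{the history begins with }\gamma'\}}{\pi_0(\gamma')},
\qquad
Z_\gamma=\ell(\gamma)\sum_{\gamma'}c_{\gamma\gamma'}I_{\gamma'}.
$$

Because $\mathbb EI_{\gamma'}=\Phi(\gamma')$, the bias of $Z_\gamma$ is at most $\ell(\gamma)e^{-\lambda}$ in absolute value. Part (a) follows from (1).

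Let $\Delta$ be the largest deviation of a sample mean of $I_{\gamma'}$ from $\Phi(\gamma')$, over paths of length at most $L_0$. A history has one prefix of each length, so

$$
\mathbb E\Delta^2\le\frac1n\sum_{\gamma'}\mathbb EI_{\gamma'}^2\le\frac{(L_0+1)\beta^{-2L_0}}n .
$$

By (1), the supremum in (b) is at most $\varepsilon/2+\Sigma e^{L_0}\Delta$. Since $\beta\le1/2$ and $2\Sigma/\varepsilon\le e^{L_0}$, the second term has mean at most $\varepsilon/2$ once $n\ge\beta^{-CL_0}$. Finally, $\lambda\le Cd\log(4t/\varepsilon)$, which gives the stated form of $L$. ∎

Part (a) also has a probabilistic reading. If two populations have the same law for their first $\lceil L\rceil$ periods under $\pi_0$, their $t$-period laws are within $\varepsilon/2$ in total variation under every policy.

### 4.2. The Control Problem

With heterogeneous customers, stationary policies need not be optimal, because a customer's past reveals information about the type. Theorem 4.1 covers policies that use this information.

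Take $t=\lceil H\log(2/\varepsilon)\rceil$. Let $y(\gamma)=(1-\alpha)\sum_{s<t}\alpha^sr_s$ be the normalized reward along $\gamma$, and define

$$
\widehat Y^\pi=\sum_\gamma\pi(\gamma)\,y(\gamma)\,\widehat\Phi(\gamma).
$$

Let $\hat\pi$ maximize this estimate. Only its first $t$ decisions matter, so a maximizer exists.

**Corollary 4.1.** *In the model of §2, let $\varepsilon\in(0,1/2)$ and $L=(d\log(4H/\varepsilon))^C\sqrt H$. If $T\ge L$ and $n\ge\beta^{-L}$, then for every population,*

$$
\mathbb E\sup_\pi|\widehat Y^\pi-Y^\pi|\le\varepsilon,
\qquad
\sup_\pi Y^\pi-\mathbb E\,Y^{\hat\pi}\le2\varepsilon .
$$

**Proof.** Rewards after the first $t$ periods contribute at most $\alpha^t\le\varepsilon/2$. Apply Theorem 4.1 with accuracy $\varepsilon/2$ and use $0\le y\le1$. The loss of $\hat\pi$ is at most twice the largest evaluation error. ∎

Mannor et al. remove optimization bias with a separate validation sample. Here the bound is uniform over policies, so it already applies to $\hat\pi$. By Markov's inequality, the intervals $\widehat Y^\pi\pm\varepsilon/\delta$ cover all values simultaneously with probability at least $1-\delta$.

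## 5. Lower Bounds

Neither the factor $\sqrt H$ nor a polynomial factor in the number of states can be removed. The following result is proved in Appendix D.

**Theorem 5.1.** *Let $m\ge8$, $H\ge20$, $\{0,1\}\subset\mathcal R$, and*

$$
L_*=\frac{\sqrt{H\min(m,H)}}{1300}.
$$

*There are a historical policy satisfying the assumptions of §2, a stationary policy $\pi$, and two populations with the following property. If $T\le L_*$ or $n\le\beta^{-L_*}/4$, then:*

(a) *every estimator of $Y^\pi$ has mean absolute error at least $1/10$ under one of the populations;*

(b) *every rule for selecting a policy has expected loss at least $1/10$ under one of the populations.*

Fix $A$, $\mathcal R\supset\{0,1\}$, $\beta$, and a positive target loss below $1/10$. Require this target to be met for every population and every admissible historical policy. Let $T^*$ be the smallest history length that suffices with some sample size. Let $n^*$ be the smallest sample size that suffices with some history length.

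**Corollary 5.1.** *Let $H\to\infty$ and $m=m(H)\ge8$. Each of the statements*

$$
T^*=H^{1/2+o(1)},\qquad \log n^*=H^{1/2+o(1)}
$$

*holds if and only if $m=H^{o(1)}$.*

**Proof.** If $m=H^{o(1)}$, combine Corollary 4.1 and Theorem 5.1. Otherwise $m\ge H^c$ along a subsequence, for some $c\in(0,1]$. There $L_*\ge H^{(1+c)/2}/1300$. ∎

## 6. Concluding Remarks

The Markov property retains statistical value even when no two customers share a model. Under the assumptions of §2, it reduces the required history length, and the logarithm of the required sample size, to $\sqrt H$ times a polynomial in the model size and $\log(H/\varepsilon)$. It does not make the worst-case sample size polynomial in $H$.

The exponent in our upper bound is large, so the result gives no useful numerical guarantee for a model such as the 64-state catalog example. The correct exponent of $m$ remains open; we have shown only that it is finite and at least $1/2$. We have also not provided an efficient method for computing the estimator or the policy. Finally, the analysis relies on observed states and on a historical policy that uses only recorded information.

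## Appendix A

**Proof of Proposition 4.1.** We prove inequalities for matrices with row sums below one, and polynomial inequalities then extend to $K$ by continuity. A superscript $\circ$ denotes evaluation at $P^\circ$.

To *triple* a polynomial $Y$ with values in $[0,1]$ is to replace it by $Y(3-4Y)^2$. This sends $\sin^2\theta$ to $\sin^23\theta$, triples the degree, and retains every factor of $Y$. If $Y$ is cyclic and $Y^\circ\ge1/100$, we can *finish* it: multiply by $\sin^2(\pi/54)/Y^\circ\le1$ and triple three times. The result peaks at $P^\circ$, and its degree is at most 27 times that of $Y$.

**Lemma A.1.** *Let $1=X_0\ge X_1\ge\dots\ge X_r\ge0$ on $K$ be cyclic polynomials with $X_r^\circ>0$. Suppose $\deg X_k\le c_1+\dots+c_k$, where each $c_k\ge1$, and put $b_k=c_k\sqrt{X_{k-1}^\circ/X_r^\circ}$. There is a cyclic $M$ such that $MX_r$ peaks at $P^\circ$ and*

$$
\deg M+\sum_kc_k\le405\Big(\sum_k\sqrt{b_k}\Big)^2.
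$$

*Proof.* Put $\epsilon_k=\sqrt{b_k}/\sum_l\sqrt{b_l}$, and start from $Y=MX_0$ with $M=1$. For $k=1,\dots,r$, triple until $Y^\circ\ge\epsilon_k^2/100$, absorbing the new squares into $M$, and then replace $MX_{k-1}$ by $MX_k$. Since $M\ge0$, the range of $Y$ stays in $[0,1]$. After the last replacement, triple until $Y^\circ\ge1/100$.

A tripling performed at $Y^\circ=y$ multiplies this value by $9(1-4y/3)^2\ge8$. The values $y$ at all triplings therefore sum to at most $(8/7)(2/100)$. Hence the product of all the factors $(1-4y/3)^2$ exceeds $1/2$.

If $n_k$ triplings follow the $k$th replacement, the final value of $Y^\circ$ shows that

$$
1\ge\frac{\epsilon_k^2}{100}\cdot\frac{X_r^\circ}{X_{k-1}^\circ}\cdot\frac{9^{n_k}}2 .
$$

The $k$th replacement adds $c_k$ to the running bound $\deg M+c_1+\dots+c_k$, and a tripling multiplies that bound by at most three. It thus ends at no more than $\sum_kc_k3^{n_k}\le15\sum_kb_k/\epsilon_k$. Finishing multiplies it by 27. ∎

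*Step 1: Notation and the elimination order.* Treat missing row mass as a probability of being killed. For a set $U$ of states, let $D(U)$ be the corresponding principal minor of $I-P$, with $D(\emptyset)=1$. For $j\notin U$, put

$$
F(j,U)=\frac{D(U\cup\{j\})}{D(U)}.
$$

By Cramer's rule, $1/F(j,U)$ is the expected number of visits to $j$, starting at $j$, before leaving $U\cup\{j\}$. Equivalently, $F(j,U)$ is one minus the probability of returning to $j$ through $U$. It lies in $(0,1]$ and decreases as $U$ grows.

Let $c(U)$ be the least value of $\deg M+|U|$ over cyclic $M$ for which $MD(U)$ peaks at $P^\circ$. Thus $c(\emptyset)=0$.

F# A Square-Root Horizon Law: Appendix A, Step 1 (continued)

Fix a large absolute constant $a>2$. From here on, probabilities refer to $P^\circ$. We order the states inductively. Suppose that a set $E$ has been ordered and $r$ states remain. The next state $j$ receives the weight $v_j=a(m/r)^a$, and we write $E_j=E$.

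For $l\in E$, let $h_j(l)$ be the probability that the chain started at $l$ first leaves $E$ by moving to $j$. These probabilities sum to at most one over the $r$ candidates $j$. Also $\sum_{l\in E}v_l\le rv_j/(a-1)$. We can therefore choose $j$ so that

$$
s_j:=\sum_{l\in E_j}h_j(l)v_l\le\frac{v_j}{a-1}. \tag{A1}
$$

Let $t_j\in[1,\tau]$ be the expected number of periods spent in $E_j\cup\{j\}$ before leaving it, starting from $j$. We claim that, for every $U$,

$$
c(U)\le81\sum_{j\in U}v_j^2\sqrt{t_j}. \tag{A2}
$$

This proves the proposition, because $\sum_jv_j^2\le2a^2m^{2a}$. We use induction on the position of the last element of $U$. Fix $j\in U$ and put $U_j=U\cap E_j$. The induction hypothesis covers all subsets of $U_j$.

*Step 2: The states that matter for returns to $j$.* For $l\in U_j$ and $k\ge2$, define

$$
\sigma_l=\frac{h_j(l)\,t_j}{t_j+t_l},\qquad
B_k=\{l\in U_j:\sigma_l>2^{-k}\},\qquad
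\Gamma_k=\frac1{F(j,B_k)},\qquad
\Gamma=\frac1{F(j,U_j)}.
$$

Start at $j$, and let $l$ be the first state of $U_j\setminus B_k$ reached before leaving $U_j\cup\{j\}$, if there is one. The strong Markov property gives $\mathbb E[t_l;\,l\text{ exists}]\le t_j$. It also gives

$$
1-\frac{\Gamma_k^\circ}{\Gamma^\circ}
\le\mathbb E[h_j(l);\,l\text{ exists}]
\le2^{-k}\,\mathbb E[1+t_l/t_j;\,l\text{ exists}]
\le2^{1-k}. \tag{A3}
$$

In particular, $\Gamma_k^\circ\le2\Gamma_2^\circ$.

States in $B_2$ have $h_j(l)>1/4$ and $t_l<3t_j$. Let $Q_i=\{l\in B_2:t_l<4^i\}$, and let $i^*$ be the least integer with $4^{i^*}\ge3t_j$. Then $Q_0=\emptyset$ and $Q_{i^*}=B_2$.

On average, $\Gamma_2^\circ$ excursions from $j$ begin before the chain leaves $B_2\cup\{j\}$. Each reaches $B_2\setminus Q_i$, while still inside $B_2$, with probability at least $F^\circ(j,Q_i)-F^\circ(j,B_2)$. When it does, it remains in $E_j$ for at least $4^i$ periods on average. All these periods count toward $t_j$, so $F^\circ(j,Q_i)\Gamma_2^\circ\le1+t_j4^{-i}$. Since $4^{i^*}<12t_j$,

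$$
F^\circ(j,Q_i)\,\Gamma_k^\circ\le26\,t_j4^{-i}\qquad(0\le i\le i^*). \tag{A4}
$$

*Step 3: A peak polynomial for $B_k\cup\{j\}$.* Write the chain $Q_0\subset\dots\subset Q_{i^*}\subset B_k$ as $S_1\subset\dots\subset S_r$. Let $\Pi_u$ be a peak multiple of $D(S_u)$ attaining $c(S_u)$. Then

$$
X_u=F(j,S_u)\,\Pi_1\cdots\Pi_u
$$

is a decreasing sequence of cyclic polynomials, and $D(B_k\cup\{j\})$ divides $X_r$. Apply Lemma A.1 with $c_u=c(S_u)+1$. Its quantities $b_u$ are at most:

- $\sqrt{t_j}$ for $Q_0$, because $\Gamma_k^\circ\le t_j$;
- $C(c(Q_i)+1)2^{-i}\sqrt{t_j}$ for $Q_i$ with $i\ge1$, by (A4);
- $\sqrt2\,(c(B_k)+1)$ for $B_k$.

By induction, $\sqrt{c(Q_i)+1}\le1+9\sum_{l\in Q_i}v_lt_l^{1/4}$. Moreover,

$$
\sum_{i:\,4^i>t_l}2^{-i/2}\le4t_l^{-1/4},
\qquad
\sum_{l\in B_2}v_l\le4s_j .
$$

The sum of $\sqrt{b_u}$ over the sets $Q_i$ is thus at most $Ct_j^{1/4}(1+s_j)$. Lemma A.1 gives

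$$
c(B_k\cup\{j\})\le\kappa_k:=C\Big(\sqrt{t_j}\,(1+s_j^2)+\sum_{l\in B_k}v_l^2\sqrt{t_l}\Big), \tag{A5}
$$

where $C$ does not depend on $a$.

*Step 4: Averaging the degrees.* Let $\Psi_k$ be the peak polynomial supplied by (A5). Define

$$
N_{j,2}=\Gamma_2\Psi_2,
\qquad
N_{j,k}=(\Gamma_k-\Gamma_{k-1})\Psi_k\Psi_{k-1}\quad(k\ge3).
$$

These are nonnegative cyclic polynomials of degree at most $2\kappa_k$, and only finitely many are nonzero. Their sum is at most $\Gamma$, with equality at $P^\circ$ by (A3).

Draw $k$ with probability $N_{j,k}^\circ/\Gamma^\circ$. By (A3), $\mathbb P(k\ge k')\le2^{2-k'}$, so $\mathbb P(l\in B_k)\le4\sigma_l$. Now use $\sigma_l\sqrt{t_l}\le h_j(l)\sqrt{t_j}$, $v_l\le v_j$, $v_j\ge a$, and (A1):

$$
\mathbb E[2\kappa_k]
\le C\sqrt{t_j}\,(1+s_j^2+v_js_j)
\le\frac{3C}{a-1}\,v_j^2\sqrt{t_j}.
$$

Choose $a$ so that $3C/(a-1)\le1$.

Since $1/D(U)=\prod_{j\in U}1/F(j,U_j)$, we have

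$$
D(U)\prod_{j\in U}\sum_kN_{j,k}\le1,
$$

with equality at $P^\circ$. Expand the product, and let $M$ be the sum of the terms of degree at most $2\sum_{j\in U}v_j^2\sqrt{t_j}$. Then $0\le MD(U)\le1$. Markov's inequality, applied to independent draws of $k$ for each $j$, gives $M^\circ D^\circ(U)\ge1/2$. Finishing $MD(U)$ yields

$$
c(U)\le27\Big(2\sum_{j\in U}v_j^2\sqrt{t_j}+|U|\Big),
$$

which implies (A2). ∎

## Appendix B

**Proof of Proposition 4.2.** We use two published results.

1. On a convex body of width $w$, a polynomial of degree $k$ has gradient norm at most $4k^2/w$ times its maximum absolute value (Wilhelmsen 1974).
2. Let $\varphi$ be plurisubharmonic on complex Euclidean space. Let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$. Then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}$ (Hörmander 1990, Theorem 4.4.2).

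*Step 1: A holomorphic separator.* The set $K$ contains a cube of side $1/d$. Iterating the first result and applying Taylor's formula shows that a peak polynomial $\Pi$ of degree at most $k$ satisfies

$$
|\Pi(q+w)-\Pi(q)|\le\exp(4d^2k^2\|w\|_\infty)-1 \tag{B1}
$$

for $q\in K$ and complex $w$.

Divide the unit cube into cells of side $1/(20d^2k^2)$, and choose a point of $W$ in each cell that meets $W$. Let $\Pi_1,\dots,\Pi_N$ be their peak polynomials. Then $N\le e^\xi/2$, and (B1) gives $\max_s\Pi_s\ge3/4$ on $W$. With $b=8\xi$, set

$$
g=\sum_{s=1}^Ne^{b(\Pi_s-1/2)},
\qquad
\chi_0=\frac g{1+g}.
$$

This function satisfies the required inequalities with $e^{-\xi}/2$ in place of $e^{-\xi}$. It remains to approximate it within $e^{-\xi}/2$ by a cyclic polynomial.

*Step 2: A weight.* Consider the transformations $z_e\mapsto z_e\theta_j/\theta_i$, where $e$ runs from $i$ to $j$ and all $|\theta_i|=1$. They form a compact group of isometries. A real polynomial is invariant under this group exactly when it is cyclic. Let $K^*$ be the orbit of $K$.

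Define $V\ge0$ by $\cosh V(x)=|x|+|1-x|$. This is the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. It is continuous and subharmonic, and

$$
e^{V(x)}\le2+4|x|,\qquad
V(x)\le2\sqrt{\operatorname{dist}(x,[0,1])},\qquad
|\operatorname{Im}x|\le\tfrac12\sinh V(x).
$$

Put

$$
u(z)=\max\{\log\|z\|_\infty,\,V(\Pi_1(z)),\dots,V(\Pi_N(z))\},
\qquad
\Omega=\{u<1/b\}.
$$

The set $\Omega$ lies in the polydisc of radius two. On its closure, every term of $g$ has argument between $-1$ and $1$. Hence $\chi_0$ is holomorphic near this closure, and $|\chi_0|\le1$ on it.

Let $\rho=1/(200d^2k^2b^2)$. By (B1) and invariance, $u\le1/(2b)$ within distance $2\rho$ of $K^*$. Define

$$
\tilde u(z)=\max_{|w|\le\rho}u(z+w),
\qquad
\psi(z)=\min\{1,\operatorname{dist}(z,\Omega^c)/\rho\}.
$$

The function $\tilde u$ is plurisubharmonic and at most $k\log(1+|z|)$ plus a constant. On the support of $\bar\partial\psi$, we have $\tilde u\ge1/b$. Within distance $\rho$ of $K^*$, we have $\psi=1$ and $\tilde u\le1/(2b)$.

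*Step 3: Approximation.* For a positive integer $J$, solve $\bar\partial v=\chi_0\bar\partial\psi$ with weight $\varphi=2J\tilde u$. The right side is closed, since it is $\bar\partial$ of the compactly supported Lipschitz function $\psi\chi_0$. We obtain

$$
\int|v|^2e^{-2J\tilde u}(1+|z|^2)^{-2}\le C^d\rho^{-2}e^{-2J/b}.
$$

The function $\chi_1=\psi\chi_0-v$ is entire and square integrable against $(1+|z|)^{-2Jk-4}$. It is therefore a polynomial of degree at most $Jk+1$.

For $z\in K^*$, the function $v$ is holomorphic on the ball of radius $\rho$ about $z$. The mean value inequality gives

$$
|\chi_1(z)-\chi_0(z)|^2=|v(z)|^2\le(Cd/\rho^2)^{d+2}e^{-J/b}.
$$

The logarithm of the prefactor is at most $Cd\log(2dk\xi)\le C'\xi$, for an absolute $C'$. Thus $J=\lceil C\xi^2\rceil$ makes the error at most $e^{-\xi}/2$ on $K^*$.

Finally, average $\chi_1$ over the group and take the real parts of its coefficients. Since $\chi_0$ is invariant and is real on $K$, the resulting cyclic polynomial has the same error bound on $K$. ∎

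## Appendix C

**Proof of Proposition 4.3.** Let $N_e$, $N_i^a$, and $N_i$ count the uses in $\gamma$ of transition $e$, of action $a$ at state $i$, and of all transitions out of $i$. Form the graph of the states and transitions used by $\gamma$. It has at most $d$ vertices and $d$ edges.

For $e=(i,a,r,j)$, put $q_e=(N_i^a/N_i)p_e$ and $\hat q_e=N_e/N_i$. Then $q\in K$ and

$$
\frac{p^\gamma}{\ell(\gamma)}=\Lambda(q):=\prod_e\rho_e^{N_e},
\qquad
\rho_e=q_e/\hat q_e\le t.
$$

We approximate $\Lambda$ on all of $K$, where $0\le\Lambda\le1$. Let $W=\{q\in K:\Lambda(q)\ge e^{-2\lambda}\}$, which contains $\hat q$.

*Step 1: Consequences of a large likelihood.* Write $\delta_i=1-\sum_{e\text{ out of }i}q_e\ge0$. Then

$$
\sum_eN_e(\rho_e-1)=-\sum_iN_i\delta_i. \tag{C1}
$$

Since $\log x\le x-1-(\sqrt x-1)^2$, every point of $W$ satisfies

$$
\sum_eN_e(\sqrt{\rho_e}-1)^2\le2\lambda. \tag{C2}
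$$

Let $\kappa=\lceil\log_2(2t)\rceil$ and $\alpha_k=1-2^{-k}$ for $0\le k\le\kappa$. In the chain with edge probabilities $\alpha_kq$, let $u_{e,k}$ be the probability of leaving $i$ by $e$ at the first step and then returning to $i$. A loop counts as a return. Put

$$
F_{i,k}=1-\sum_{e\text{ out of }i}u_{e,k}>0.
$$

Then $u_{e,0}=0$, and $u_{e,k}$ increases with $k$. The return probability is convex in the discount factor and is at most one. Therefore $F_{i,k}\ge F_{i,k-1}/2$. Also,

$$
0\le q_e-u_{e,\kappa}\le F_{i,\kappa},
\qquad
\delta_i\le F_{i,\kappa}. \tag{C3}
$$

We claim that

$$
N_iF_{i,\kappa}\le Cd\lambda\quad\text{on }W. \tag{C4}
$$

Assume $N_i\ge2$, as the other case is immediate. Loop erasure writes the count vector $N$ as a simple path plus a circulation $N'$, with $N_i'\ge N_i-1$. For every $z\in K$, maximizing the multinomial likelihoods gives

$$
\sum_eN_e'\log\frac{z_e}{\hat q_e}
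\le\sum_lN_l'\log\frac{N_l}{N_l'}
\le\sum_l(N_l-N_l')\le d. \tag{C5}
$$

The support of $N'$ is a disjoint union of strongly connected components. Restrict $\alpha_\kappa q$ to the component containing $i$. Let $h(l)$ be its probability of reaching $i$ from $l$, with $h(i)=1$, and let $f\le1-F_{i,\kappa}$ be its return probability. These quantities are positive because every $q_e$ is positive on $W$.

For an edge $e$ of this component from $l$ to $j$, set $z_e=\alpha_\kappa q_eh(j)/h(l)$, and divide by $f$ as well if $l=i$. Set $z_e=0$ for other edges out of the component's vertices, and $z_e=q_e$ elsewhere. Then $z\in K$, and the factors $h$ cancel around $N'$. Hence (C5) gives

$$
e^d\ge\alpha_\kappa^t\,f^{-N_i'}\prod_e\rho_e^{N_e'}
\ge\tfrac12\,e^{(N_i-1)F_{i,\kappa}}\,e^{-2\lambda}\,t^{-d}.
$$

This proves (C4).

*Step 2: Polynomial tests.* For an integer $\nu\ge1$ and $x^\circ=\sin^2\theta^\circ$, define $g$ on $[0,1]$ by

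$$
g(\sin^2\theta)=1-\big(1-\phi(\theta-\theta^\circ)\big)\big(1-\phi(\theta+\theta^\circ)\big),
\qquad
\phi(\theta)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2,
$$

where $\theta,\theta^\circ\in[0,\pi/2]$. This is a polynomial of degree at most $2\nu$, with values in $[0,1]$ and $g(x^\circ)=1$. Because $|\sin(\theta\pm\theta^\circ)|\ge|\sin\theta-\sin\theta^\circ|$,

$$
g(x)>1/4\quad\Longrightarrow\quad|\sqrt x-\sqrt{x^\circ}|\le3/\nu. \tag{C6}
$$

Fix $q^\circ\in W$, and let $\circ$ denote evaluation there. For each state $i$, edge $e$ out of $i$, and $1\le k\le\kappa$, consider the variables

$$
X=\frac{F_{i,k}}{F_{i,k-1}}
\qquad\text{and}\qquad
X=\frac{u_{e,k}-u_{e,k-1}}{F_{i,k-1}}.
$$

All take values in $[0,1]$. Let $Q$ be the transition matrix of $q$, and let $Q_{-i}$ omit state $i$. By Cramer's rule, each $X$ is a cyclic polynomial of degree at most $2d$ divided by

$$
\det(I-\alpha_{k-1}Q)\det(I-\alpha_kQ_{-i}).
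$$

Proposition 4.1, applied to each factor, supplies a multiple $\Pi$ of this denominator that peaks at $q^\circ$ and has degree at most $d^C2^{k/2}$.

Take $x^\circ=X^\circ$ and $\nu=\lceil100\cdot2^{(\kappa-k)/2}\rceil$. Then $g(X)\Pi^{2\nu}$ is a polynomial of degree at most $d^C\sqrt t$ that peaks at $q^\circ$. The product $\Pi^*$ of all these tests also peaks there, and has degree at most $(d\lambda)^C\sqrt t$.

*Step 3: What the tests imply.* Suppose $\Pi^*(q)>1/4$. By (C6), every variable at level $k$ satisfies

$$
|\sqrt X-\sqrt{X^\circ}|\le\eta_k:=0.03\cdot2^{(k-\kappa)/2}.
$$

Variables of the first kind are at least $1/2$. Multiplying them over levels $1,\dots,k$ and summing the geometric errors gives

$$
\Big|\sqrt{F_{i,k}/F_{i,k}^\circ}-1\Big|\le6\eta_k .
$$

Variables of the second kind then give

$$
\Big|\sqrt{u_{e,k}-u_{e,k-1}}-\sqrt{u_{e,k}^\circ-u_{e,k-1}^\circ}\Big|
\le7\eta_k\sqrt{F_{i,k-1}^\circ}
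\le\sqrt{F_{i,\kappa}^\circ}.
$$

The Euclidean triangle inequality over $k$, together with (C3), yields

$$
|\sqrt{q_e}-\sqrt{q_e^\circ}|\le(\sqrt\kappa+3)\sqrt{F_{i,\kappa}^\circ},
\qquad
\delta_i\le2F_{i,\kappa}^\circ.
$$

By (C2) and (C4), the point $q$ belongs to

$$
U=\big\{q\in K:\ N_e(\sqrt{\rho_e}-1)^2\le B\text{ for all }e,\ \ N_i\delta_i\le B\text{ for all }i\big\},
$$

where $B=Cd\lambda^2$. In particular $W\subset U$, and these sets satisfy the hypothesis of Proposition 4.2 with degree at most $(d\lambda)^C\sqrt t$.

*Step 4: Approximation on $U$.* Cut $\gamma$ at its first visit to each state, and erase the loops within each piece. The remaining path has the same initial state, visits every vertex, and has length at most $d^2$. The erased edges form a circulation. Repeatedly subtracting a cycle until one edge count vanishes writes it as a sum of at most $d$ simple cycles $c$, with integer multiplicities $w_c$.

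Reinsert the cycles with $w_c<100d^2B$, and call the resulting path $\omega$. Its length $|\omega|$ is at most $(d\lambda)^C$. For the other cycles, put $x_c=\prod_{e\in c}\rho_e$. Then

$$
\Lambda=\rho^\omega\prod_cx_c^{w_c}.
$$

On $U$, every edge of these cycles has $|\sqrt{\rho_e}-1|\le1/(10d)$, so $|x_c-1|\le1/2$.

We next bound $\mathcal L=\sum_cw_c\log x_c$ on $U$. It equals $\sum(N_e-\omega_e)\log\rho_e$, summed over the edges of these cycles. Replacing each term by $N_e(\rho_e-1)$ changes the sum by at most $C(dB+|\omega|)$. Every other edge has $N_e=\omega_e$ and $N_e|\rho_e-1|\le2B+\omega_e$. Equation (C1) now gives

$$
|\mathcal L|\le C(dB+|\omega|)\le(d\lambda)^C\quad\text{on }U.
$$

In $\rho^\omega e^{\mathcal L}$, replace each logarithm by its Taylor polynomial of degree $J$ at one. Replace the exponential by its Taylor polynomial of degree $J$ at zero. Call the result $R_0$.

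The first replacement changes $\mathcal L$ by at most $t2^{-J}$, and $\rho^\omega\le t^{|\omega|}$. A sufficiently large $J=\lceil(d\lambda)^C\rceil$ therefore gives $|R_0-\Lambda|\le e^{-2\lambda}$ on $U$. The degree of $R_0$ is at most $|\omega|+dJ^2$. Since $x_c\le t^d$ on $K$, we also have $\sup_K|R_0|\le\exp((d\lambda)^C)$, with a larger $C$.

*Step 5: Approximation on $K$.* Apply Proposition 4.2 with $\xi=(d\lambda)^C$ large enough that $e^{-\xi}\max(1,\sup_K|R_0|)\le e^{-2\lambda}$. Set $R=R_0\chi$. Considering $W$, $U\setminus W$, and $K\setminus U$ in turn gives

$$
|R-\Lambda|\le4e^{-2\lambda}\le e^{-\lambda}\quad\text{on }K.
$$

The degree of $R$ is at most $D=\lceil(d\lambda)^C\sqrt t\,\rceil$. Each monomial has exponent $\omega$ plus a circulation. Because $\omega$ visits every vertex, this exponent is the count vector of a path with the correct initial state.

It remains to bound the coefficients. We have $|R|\le2$ on the cube $[0,1/d]^{\text{edges}}$. By the maximum principle, a univariate polynomial of degree at most $D$ bounded by one on $[0,1]$ is bounded by $e^{DV(x)}$ on $\mathbb C$, with $V$ as in Appendix B. Applying this to each variable gives $|R|\le2(6d)^{dD}$ on the unit polydisc.

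Cauchy's estimate now bounds the sum of absolute coefficients by $2(D+1)^d(6d)^{dD}\le e^{Cd^2D}$. Substituting $q_e=(N_i^a/N_i)p_e$ does not increase this sum. Enlarging the constant in $L_0$ completes the proof. ∎

## Appendix D

**Proof of Theorem 5.1.** Let $k=2\kappa$ be the largest even integer not exceeding $\min\{(m-4)/2,\,H/10\}$. Then $k\ge\min(m,H)/20$. Put $\delta=10k/H\le1$ and

$$
X=\{(x,0):\delta\le x\le1\}\cup\{(0,x):\delta\le x\le1\}.
$$

Let $\sigma=1$ on the first segment and $\sigma=-1$ on the second.

*Step 1: The MDPs.* We use a start state, states $(j,b)$ for $1\le j\le k$ and $b\in\{0,1\}$, and three absorbing states called loyal, lost, and safe. Any other states are unreachable. The loyal state pays one per period, the safe state pays a Bernoulli reward of mean $0.4$, and all others pay zero.

Fix an action $a^*$. From the start, $a^*$ leads to $(1,0)$, and every other action leads to safe. A type is a vector $((u_j,v_j))_{j\le k}\in X^k$. At $(j,b)$, action $a^*$ moves to $(j+1,b)$ with probability $u_j$, moves to $(j+1,1-b)$ with probability $v_j$, and otherwise stays. Other actions lead to lost. Identify $(k+1,0)$ with loyal and $(k+1,1)$ with lost.

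Let $\pi$ always choose $a^*$. Call a type *even* if $\prod_j\sigma(u_j,v_j)=1$. An even type reaches loyal after at most $1+k/\delta$ periods on average, so its value is at least $1-(1+k/\delta)/H\ge0.85$. An odd type cannot reach loyal.

The historical policy chooses $a^*$ with probability $\beta$ and divides the rest equally.

*Step 2: One coordinate.* Let $l\ge0$ be the largest integer with $l^2\delta<1/2000$. We claim that no polynomial $g(u,v)$ of degree at most $l$ is within $0.998$ of $\sigma$ on $X$.

Otherwise, $f(x)=g(x,0)-g(0,x)$ would satisfy $f(0)=0$ and $0.004\le f\le4$ on $[\delta,1]$. Markov's polynomial inequality gives $|f(x)|\le2l^2x\max_{[0,1]}|f|$. The maximum must therefore be attained on $[\delta,1]$. Hence $f(\delta)\le8l^2\delta<0.004$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $X$ of total mass $|\mu|(X)=1$ that annihilates these polynomials and has $\int\sigma\,d\mu\ge0.998$. Call a point *bad* if the sign of $\mu$ there differs from $\sigma$. The bad set has $|\mu|$-mass $\eta\le0.001$.

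*Step 3: The two populations.* Following Sherstov (2012), let $N$ count the bad coordinates and define

$$
d\Psi=w(N)\,d\mu^{\otimes k},
\qquad
w(N)=\prod_{i=1}^\kappa(1-N/i).
$$

The function $w(N)$ is a sum of functions that each depend on at most $\kappa$ coordinates. In a monomial of total degree below $D=\kappa(l+1)$, one of the other coordinates has degree at most $l$. Thus $\Psi$ annihilates every polynomial of degree below $D$. Moreover,

$$
D\ge\frac k2\sqrt{\frac H{20000k}}\ge L_*.
$$

The set $\{N=0\}$ has $|\Psi|$-mass $(1-\eta)^k$. On it, $\Psi$ is positive on even types and negative on odd ones. Since $w$ vanishes at $1,\dots,\kappa$ and $|w(N)|\le2^k$, the remaining mass is at most

$$
4^k\eta^\kappa\le0.02\,(1-\eta)^k.
$$

The positive and negative parts of $\Psi$ have equal mass. Normalize them to populations $G_+$ and $G_-$. The probability of an even type is at least $0.96$ under $G_+$ and at most $0.04$ under $G_-$. Hence $Y^\pi\ge0.81$ under $G_+$, whereas $Y^\pi\le0.04$ under $G_-$.

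*Step 4: Indistinguishability.* The first transition does not depend on the type. The probability of any $D$-period path is therefore a polynomial of degree below $D$, and is the same under both populations.

After $D$ periods, the customer is in an absorbing state unless all $D$ actions were $a^*$. The total variation distance between the two laws of the data is thus zero if $T\le D$, and at most $n\beta^D$ in all cases. Under either hypothesis of the theorem, it is at most $1/4$.

For any estimator, the two mean absolute errors consequently sum to at least $(3/4)(0.81-0.04)$. This proves (a).

For (b), a first action other than $a^*$ loses at least $0.81-0.4$ under $G_+$. The first action $a^*$ loses at least $0.4\alpha-0.04\ge0.34$ under $G_-$. The probabilities of these two errors sum to at least $3/4$. One expected loss is therefore at least $0.34\cdot3/8>1/10$. ∎
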